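# Convergence Rate of the (1+1)-Evolution Strategy as a Function of the Target Success Probability: A Determinant Law on Convex Quadratic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the target success probability $p$ of the (1+1)-evolution strategy (ES) interacts with the Hessian $H$ of a convex quadratic function on $\mathbb R^d$. Let $L$ and $U$ be the smallest and greatest eigenvalues of $H$, and let $\beta>0$ solve $\det(I+\beta H)=p^{-2}$. For a fixed step-size increase factor and every $p\le1/3$, the expected distance to the optimum decays at least as fast as $\exp(-c\,p\min\{L\beta,1/d\}\,t)$ and no faster than $\exp(-C\,pL\beta\,t)$. The constants do not depend on $d$, $H$ or $p$. Both bounds also hold almost surely, the second with a constant that depends on the ratio of the two smallest eigenvalues. For constant $p$ the law reduces to the exponent $L/\mathrm{Tr}(H)$, but this exponent can be beaten. The best target gives the exponent $\Theta\big(L/\sqrt{\mathrm{Tr}(H)^2-\mathrm{Tr}(H^2)}\big)$. On the discus function, lowering the target replaces the condition number by its square root, without any covariance adaptation.

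## 1 Introduction

**Background.** The (1+1)-ES samples one Gaussian candidate per iteration and adjusts its step size so that about a fraction $p$ of the candidates is accepted. The customary value $p=1/5$ goes back to Rechenberg [17]. Morinaga, Fukuchi, Sakuma and Akimoto [13] showed that on a convex quadratic function the distance to the optimum shrinks by a factor $\exp(-\Omega(L/\mathrm{Tr}(H)))$ per iteration. Thus the whole spectrum matters, and not only the condition number.

Their bound treats $p$ as a constant. We ask what happens when $p$ is free. Which function of the spectrum then governs the rate, and can another target beat $L/\mathrm{Tr}(H)$?

**Related Work.** Jägersküpper [10] determined the order of the runtime for Hessians with two eigenvalues of equal multiplicity. Auger and Hansen [2] proved linear convergence on positively homogeneous functions. Potential functions that penalize a badly adapted step size were introduced by Akimoto, Auger and Glasmachers [1] and developed in [12, 13]. We use this idea too.

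The closest results are [13] and its extension [14]. The bound of [13] requires $p>0.212$ and a small value of $\mathrm{Tr}(H^2)/\mathrm{Tr}(H)^2$, and [14] keeps conditions of the same kind. In the opposite direction, [14] shows that the exponent is at most $1/d$. He [9] recently obtained an expected runtime of $O((dU/L)\log(1/\varepsilon))$ for $p=1/5$ under the Polyak–Łojasiewicz condition. None of these works gives an exponent of larger order than $L/\mathrm{Tr}(H)$, or a sharp dependence on $p$.

Approximate progress-rate calculations are available for ellipsoids [3] and ridges [15], and optimal success rules are known for a discrete benchmark [6]. A square root of the condition number appears for Gaussian directions with exact line search in dimension two [8].

**Contribution.** Write $T=\mathrm{Tr}(H)$. We prove that the convergence exponent has order
$$pL\beta,\qquad\text{where }\det(I+\beta H)=p^{-2},$$
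whenever $L\beta=O(1/d)$. This holds in mean for every Hessian. It holds almost surely when the two smallest eigenvalues are comparable. The trace in [13] arises as the first-order term of $\log\det(I+\beta H)$.

Optimizing over $p$ gives the exponent $L/\sqrt{T(T-U)}$, attained at $p=\frac13\sqrt{1-U/T}$. Hence the one-fifth rule has optimal order exactly when $\mathrm{Tr}(H^2)/T^2$ stays away from $1$. It loses an unbounded factor otherwise.

**Organization.** Section 2 fixes the setting, and Section 3 describes a single successful step. Sections 4 and 5 prove the two bounds and derive the best target. Section 6 discusses their scope. The lemmas are proved in the appendix.

## 2 Formulation

### 2.1 Algorithm

Fix $\alpha_\uparrow>1>\alpha_\downarrow>0$. With independent $z_t\sim\mathcal N(0,I)$, the algorithm sets
$$(m_{t+1},\sigma_{t+1})=\begin{cases}(m_t+\sigma_tz_t,\ \alpha_\uparrow\sigma_t)&\text{if }f(m_t+\sigma_tz_t)\le f(m_t)\quad\text{(success)},\\(m_t,\ \alpha_\downarrow\sigma_t)&\text{otherwise.}\end{cases}$$
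Put $a=\log\alpha_\uparrow$ and $b=\log(1/\alpha_\downarrow)$. The target success probability is $p=b/(a+b)$. We keep $\alpha_\uparrow$ fixed and vary $p\in(0,1/3]$ through $\alpha_\downarrow$, so that
$$ap\le b\le 3ap/2\le a/2.\tag{1}$$
The letters $c,C$ denote positive constants that depend only on $\alpha_\uparrow$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

### 2.2 Convergence Rate

**Definition 1.** Let $x^*$ be the optimum, $m_0\neq x^*$ and $\sigma_0>0$. Following the notation of [13], set
$$A^{\sup}=-\limsup_{t\to\infty}\tfrac1t\log\|m_t-x^*\|,\qquad A^{\inf}=-\liminf_{t\to\infty}\tfrac1t\log\|m_t-x^*\|.$$
The upper and lower convergence rates are $\exp(-A^{\sup})$ and $\exp(-A^{\inf})$. The mean exponents $\bar A^{\sup}\le\bar A^{\inf}$ are defined in the same way from $\mathbb E\|m_t-x^*\|$.

### 2.3 Problem

The objective is a strictly increasing transformation of $(x-x^*)^{\mathrm T}H(x-x^*)$, with $H$ positive definite. The algorithm is invariant under increasing transformations and rigid motions. We may therefore take
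$$f(x)=\tfrac12\sum_i\lambda_ix_i^2,\qquad L=\lambda_1\le\dots\le\lambda_d=U.$$

**Definition 2.** Let $\beta>0$ be the solution of $\det(I+\beta H)=p^{-2}$, and let $\rho=\min\{L\beta,1/d\}$.

For $\eta>0$ and a point $m$, put
$$f_i=\tfrac12\lambda_im_i^2,\qquad k_i(\eta)=\frac{\eta\lambda_i}{1+\eta\lambda_i},\qquad D(\eta)=\sum_ik_i(\eta),\qquad W(\eta)=\sum_if_ik_i(\eta).$$
We abbreviate $k_i^*=k_i(\beta)$ and $D=D(\beta)$. Since $\prod_i(1-k_i^*)=p^2$,
$$8/9\le D\le\min\{d,\,2\log(1/p)\},\qquad 1+D\le3D.\tag{2}$$
For $x\ge1$ we have $k_i(\eta)\le k_i(x\eta)\le xk_i(\eta)$. In particular, $W(\eta)$ and $\eta/(1+D(\eta))$ are increasing. The *reference step size* $\bar\sigma=\bar\sigma(m)$ is defined by $\bar\sigma^2=\beta W(\beta)/D$.

## 3 Lemmas

Fix a state $(m,\sigma)$ with $m\ne0$, and let $X=m+\sigma z$. Define
$$\Gamma=\frac{f(m)-f(X)}{\sigma^2},\qquad Q(x)=\Pr[\Gamma\ge x],\qquad q=Q(0),\qquad S=Q/q.$$
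Thus $q$ is the success probability. We write $\mathbb E_+$ for expectation given success. The central quantity is the hazard rate of the gain at zero,
$$h=-S'(0+).$$
Put $u_i=h\lambda_i$, $k_i=k_i(h)$ and $y_i=m_i^2/\sigma^2$.

**Lemma 1.** We have $0<q\le1/2$ and $0<h<\infty$. Moreover, $S(x)\le e^{-hx}$ for all real $x$, and $S(x)\ge1-4hx$ for $x\ge0$. In particular, $1/(8h)\le\mathbb E_+\Gamma\le1/h$.

The next lemma shows that a success resembles the proximal step $m\mapsto(I+hH)^{-1}m$, perturbed by noise of covariance $\sigma^2(I+hH)^{-1}$.

**Lemma 2.**

(i) $\mathbb E_+X_i=\mu_im_i$ and $\mathbb E_+X_i^2=\nu_im_i^2+\mu_i\sigma^2$, where
$$\frac1{1+16u_i}\le\mu_i\le\frac1{1+u_i},\qquad\frac1{(1+16u_i)^2}\le\nu_i\le\frac1{(1+u_i)^2}.$$

(ii) $W(h)\le\sigma^2(1+D(h))/h\le2^{10}W(h)$.

(iii) If $h\le\beta$, then $\sigma^2\le2^{10}\bar\sigma^2\min\{1,Dh/\beta\}$. If $h\ge\epsilon\beta$ with $\epsilon\le1$, then $\sigma^2\ge\epsilon^2\bar\sigma^2/3$.

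The determinant enters through the relation between $q$ and $h$. The step-size rule steers $q$ toward $p$, and this steers $h$ toward $\beta$.

**Lemma 3.** Let $\epsilon_0=10^{-5}$ and $\delta=1/(3072D)$.

(i) $q\ge\frac1{15}\det(I+4hH)^{-1/2}$. If $h\le\epsilon_0\beta$, then $q\ge\max\{\frac54p,\ \frac1{15}pe^{D/4}\}$.

(ii) $q$ is nonincreasing in $\sigma$. If $\sigma\ge\bar\sigma$, then $q\le p\,(e^2\bar\sigma/\sigma)^{D/2}$.

(iii) If $h\le\beta$, the success probability at $(m,(1+\delta)\sigma)$ is at least $q/4$.

The last two lemmas are needed only in Section 5.

**Lemma 4.** With $c_0=1/65$,
$$2\log(1/q)\ge\sum_i\big[c_0(1+y_i)k_i^2+\log^+(u_i/3)\big].$$

**Lemma 5.** For a set $B$ of two or four indices, put $y_B=\sum_{i\in B}y_i$, $w_B=16\max_{i\in B}u_i$ and
$$\Delta_B=\frac{\mathbb I\{|B|=4\}}{6(1+y_B)}-2\log(1+w_B).$$
Suppose that the subvector $m_B$ is nonzero. Then, given success, $\log(\|X_B\|^2/\|m_B\|^2)$ has mean at least $\Delta_B$, and its variance is bounded by an absolute constant.

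## 4 Upper Convergence Rate Bound

### 4.1 Potential Function

When $p$ is small, most iterations fail, so we measure progress over *rounds*. A round starts at a state $(m,\sigma)$, consists of $J\ge0$ failures followed by one success, and ends at $(m',\sigma')$. A subscript $(j)$ marks a quantity evaluated at the state $(m,\sigma e^{-bj})$. Thus $\sigma'=e^a\sigma_{(J)}$.

**Definition 3 (Potential function).** Let
$$F_0=f(m)+\frac{\bar\sigma^2}{8\beta},\qquad F=F_0+\tau\|m\|^2,\qquad Z=\frac{K\bar\sigma^2}{\sigma^2},\qquad V=\sqrt{F\,(1+Z)^v}.$$
Here $\tau=c_2\rho/\beta$ if $D\ge D_0$, and $\tau=0$ otherwise, and $v=c_3\rho$. The constants $D_0$, $c_2\le1/4$, $K$ and $c_3$ are chosen below and depend only on $\alpha_\uparrow$.

We have $f\le F_0\le F\le2f$. The two extra terms in $F$ record progress in the steep and in the flat directions, respectively. The factor $(1+Z)^v$ penalizes small step sizes.

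### 4.2 Expected Potential Decrease

**Lemma 6.** At every state, $\mathbb E_+F_0(X)\le F_0(m)-G$, where
$$G=\frac{\sigma^2}{16h}+\frac1{8D}\sum_if_ik_i^*k_i\ \ge\ \frac{\min\{\sigma^2,\bar\sigma^2\}}{48\beta}.$$
Moreover, $\mathbb E_+\bar\sigma(X)^2\le\bar\sigma^2+\min\{\beta\sigma^2/(2h),\ 32h\bar\sigma^2/\beta\}$.

Call a round *productive* if $h_{(J)}\ge\epsilon_1\beta$, and let $\pi$ be the probability of this event. Either a round is productive with constant probability, or it is so short that the step size tends to grow.

**Lemma 7.** There is $\epsilon_1\in(0,1)$, depending only on $\alpha_\uparrow$ and satisfying $1+32\epsilon_1\le e^{a/20}$, such that from every state
$$\mathbb E[bJ]\le0.9a\quad\text{or}\quad\pi\ge\epsilon_1.$$

**Lemma 8.** For a suitable $c_2$, we have $\mathbb E F(m')\le(1-c\rho\pi)F(m)$.

**Lemma 9.** For a suitable $K$ and all $0<v\le c$,
$$\mathbb E\Big(\frac{1+Z_{(J)}}{1+Z}\Big)^v\le C,\qquad\mathbb E\Big(\frac{1+Z'}{1+Z}\Big)^v\le\exp\big(v(-a/10+C\pi+Cv)\big).$$

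### 4.3 Main Theorem

**Theorem 10 (Upper convergence rate bound).** For every $\alpha_\uparrow>1$ there is $c>0$ such that, for all $d\ge1$, all $H$, all $p\le1/3$ and every initial state,
$$\mathbb E\Big[\sup_{t\ge0}e^{cp\rho t}\|m_t-x^*\|\Big]<\infty.$$
Consequently, $\bar A^{\sup}\ge cp\min\{L\beta,1/d\}$, and the same bound holds for $A^{\sup}$ almost surely.

*Proof.* By the Cauchy–Schwarz inequality and Lemmas 8 and 9, one round gives
$$\mathbb EV'\le V\exp\tfrac12\big(-c\rho\pi-av/10+Cv\pi+Cv^2\big)\le Ve^{-av/40},$$
provided that $c_3$ is small enough. Number the rounds from $0$, and let $V_n$ be the potential at the start of round $n$. Then $\mathbb EV_n\le V_0e^{-avn/40}$.

Put $\gamma=v/120$. If iteration $t$ belongs to round $n$, then $m_t$ is the starting point of that round, and
$$\sigma_0e^{(a+b)n-bt}=\sigma_t\ge\sigma_{(J)}.$$
Let $C'$ denote constants that may also depend on $H$, $p$ and the initial state. Since $\|m\|\le C'\sqrt F$ and $\|m\|\le C'\bar\sigma$,
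$$\|m_t\|^{1+\gamma}e^{\gamma bt}\le C'e^{\gamma(a+b)n}\sqrt F\,Z_{(J)}^{\gamma/2}\le C'e^{avn/80}\,V_n\Big(\frac{1+Z_{(J)}}{1+Z}\Big)^{v/2},$$
where $F$, $Z$ and $J$ refer to round $n$. By Lemma 9, the right-hand side has expectation at most $C'e^{-avn/80}$.

Summing over $n$ shows that $\sup_t\|m_t\|^{1+\gamma}e^{\gamma bt}$ is integrable. Finally, $\gamma b/(1+\gamma)\ge cp\rho$ by (1). ∎

## 5 Lower Convergence Rate Bound

In one iteration, the flattest coordinate contracts in expectation by a relative amount of order at most $Lqh$. We therefore bound
$$\Sigma_t=\sum_{j<t}q_jh_j,$$
where a subscript $j$ now refers to the state at iteration $j$.

The hazard $h$ can be much larger than $\beta$ at particular states. We show that such states either reduce $F_0$ or enlarge certain groups of coordinates. Neither can happen too often.

Let $M=\{i:\beta\lambda_i\le1\}$. Starting from its largest index, cut $M$ into blocks of four consecutive indices and discard the remainder. Let $\Delta$ be the sum of $\Delta_B$ over these blocks, and put
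$$r=\min\{1,\ \sigma^2/(\beta f(m))\}.$$

**Lemma 11.** Let $d\ge2$. For each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, such that at every state
$$Lqh\le C_\epsilon\lambda_2\beta(p+q)+\epsilon pr+42L\beta\,q\Delta/D.$$

**Lemma 12.** Let $d\ge2$. Almost surely,
$$\sum_{j<t}q_j\le pt+o(t),\qquad\sum_{j<t}q_j\Delta_j\le o(t),$$
$$cp\sum_{j<t}r_j-O(1)\le-\log f(m_t)\le32\lambda_2\Sigma_t+o(t).$$

**Theorem 13 (Lower convergence rate bound).** Let $p\le1/3$, and take any initial state.

(a) If $d\ge2$ and $\lambda_2\le\kappa L$, then $A^{\inf}\le C_\kappa\,pL\beta$ almost surely, where $C_\kappa$ depends only on $\alpha_\uparrow$ and $\kappa$.

(b) For every $d\ge1$ and every $H$, we have $\bar A^{\inf}\le C\,pL\beta$.

*Proof.* (a) Summing Lemma 11 and applying Lemma 12 gives
$$L\Sigma_t\le2C_\epsilon\lambda_2\beta pt+C\epsilon\lambda_2\Sigma_t+o(t).$$
Choose $\epsilon=1/(2C\kappa)$. Then, almost surely,
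$$\limsup_{t\to\infty}\Sigma_t/t\le C_\kappa\,p\beta.\tag{3}$$
The last inequality of Lemma 12 now proves (a).

(b) We compare the run with a run in dimension $d+2$, where (3) applies with $\kappa=1$. This is a version of the classical Doob transform between dimensions one and three.

Let $\tilde H=\mathrm{diag}(L,L,\lambda_1,\dots,\lambda_d)$, and mark its quantities with a tilde. Clearly $\tilde\beta\le\beta$. For the original run, consider the reduced state
$$\zeta=(|m_1|,m_2,\dots,m_d,\sigma).$$
For the new run, define $\zeta$ in the same way, with the norm of the first three coordinates in place of $|m_1|$. By symmetry, both reduced states are Markov chains.

At a common reduced state, $\tilde\Gamma$ has the law of $\Gamma-L\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. Hence $L\tilde Q'=\tilde Q-Q$, and
$$q-\tilde q=L\tilde q\tilde h.$$
Let $\omega=1$ after a success and $\omega=(1-q)/(1-\tilde q)$ after a failure. Since $q\le1/2$, we have $e^{-2L\tilde q\tilde h}\le\omega\le1$.

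The first identity in (A.1) below states that weighting by $X_1/m_1$ amounts to adding $\sigma^2\chi_2^2$ to $X_1^2$. Therefore, for bounded measurable $\psi$, one iteration satisfies
$$\mathbb E[m_1'\psi(\zeta')]=m_1\tilde{\mathbb E}[\omega\,\psi(\zeta')].$$
By induction on $t$,
$$\mathbb E\|m_t\|\ge|\mathbb Em_{t,1}|=|m_{0,1}|\,\tilde{\mathbb E}\prod_{j<t}\omega_j\ge|m_{0,1}|\,\tilde{\mathbb E}e^{-2L\tilde\Sigma_t}.$$
By (3), $\tilde\Sigma_t\le Cp\beta t$ with probability tending to one. So for every initial state,
$$\liminf_{t\to\infty}e^{2CpL\beta t}\,\mathbb E\|m_t\|\ge|m_{0,1}|.$$
If $m_{0,1}=0$, apply this bound after one iteration and use Fatou's lemma together with $\mathbb E|m_{1,1}|>0$. ∎

We now combine the two theorems. Below, $A$ stands for either mean exponent. If $\lambda_2\le\kappa L$, it may also stand for $A^{\sup}$ or $A^{\inf}$, almost surely, with constants that depend also on $\kappa$.

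**Corollary 14 (Determinant law).** If $p\le1/3$ and $L\beta\le18/d$, then $A\asymp pL\beta$.

Any other absolute constant could replace $18$. Since $1+\beta T\le\det(I+\beta H)\le e^{\beta T}$,
$$2\log(1/p)/T\le\beta\le p^{-2}/T.\tag{4}$$
For each fixed $p\le1/3$, the two theorems therefore give an exponent of order $L/T$, with no condition on $\mathrm{Tr}(H^2)/T^2$.

**Corollary 15 (Best target).** Let $d\ge2$ and $p^*=\frac13\sqrt{1-U/T}$.

(i) For $p^*\le p\le1/3$, we have $A\asymp L/(pT)$.

(ii) For every $p\le1/3$, we have $A\le CL/\sqrt{T(T-U)}$. This order is attained at $p=p^*$.

*Proof.* (i) Let $\eta=1/(9p^2T)$, so that $\eta\le1/(T-U)$. Then
$$\det(I+\eta H)\le(1+\eta U)e^{\eta(T-U)}\le2e/(9p^2)\le p^{-2}.$$
Hence $\eta\le\beta\le9\eta$ by (4). Also, $L\beta\le9L/(T-U)\le18/d$, so Corollary 14 applies.

(ii) We have $p^{-2}\ge\beta^2\sum_{i<j}\lambda_i\lambda_j\ge\beta^2T(T-U)/2$. Insert this in Theorem 13. Attainment follows from (i). ∎

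Note that $T(T-U)\le T^2-\mathrm{Tr}(H^2)\le2T(T-U)$, which gives the form stated in the abstract.

We close this section with two examples. In both, $\lambda_2=L$, so the statements hold almost surely.

For the discus $H=\mathrm{diag}(\xi,1,\dots,1)$ with $\xi\ge1$ and $d\ge3$,
$$A\asymp\frac1{\xi+d}\quad\text{at }p=\tfrac15,\qquad\qquad A\asymp\frac1{\sqrt{d(\xi+d)}}\quad\text{at }p=p^*\asymp\sqrt{\frac d{\xi+d}}.$$

More generally, let $H=\mathrm{diag}(\xi I_n,I_{d-n})$ with $1\le n\le d-2$. For fixed $d$ and $p$, we have $\xi\beta\to p^{-2/n}-1$ as $\xi\to\infty$. So for all large $\xi$,
$$A\asymp\frac{p^{1-2/n}-p}{\xi}.$$
A small target thus helps with one steep direction, has no effect on the order with two, and hurts with three or more.

## 6 Discussion

**Conclusion.** The target success probability and the Hessian enter the convergence exponent through one equation, $\det(I+\beta H)=p^{-2}$. A fraction of order $p$ of the iterations succeeds, and a success acts like a noisy proximal step of length about $\beta$. The trace law is the case of constant $p$. It can be improved by an unbounded factor precisely when one eigenvalue carries almost the whole trace, a case that the assumptions of [13] exclude.

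**Discussion.** The results have four limitations.

- If $L\beta$ is much larger than $1/d$, the two bounds differ by a factor of order $dL\beta$. This is at most $4\log(1/p)$ when $p\ge e^{-d/2}$, because $(1+L\beta)^d\le p^{-2}$.
- If $\lambda_2/L$ is unbounded, as on the cigar function, the matching lower convergence rate bound is proved only in mean.
- The constants depend on $\alpha_\uparrow$ and are not optimized. Unlike [13], the bounds do not cover $\alpha_\uparrow\to1$ uniformly.
- The target $p^*$ depends on $H$, through the single ratio $U/T$.

**Future Work.** It would be useful to have a rule that finds $p^*$ from comparisons alone. It also remains to determine the joint dependence on $p$ and $\alpha_\uparrow$, and to remove $\kappa$ from Theorem 13(a).

## A Proofs

### A.1 Proof of Lemma 1

The function $\Gamma=-\langle Hm,z\rangle/\sigma-z^{\mathrm T}Hz/2$ is concave in $z$, and it is negative when $\langle Hm,z\rangle>0$. Hence $q\le1/2$. Marginals of log-concave functions are log-concave [16], so $Q$ is log-concave. It is positive near $0$. Thus $h$ is finite and $S(x)\le e^{-hx}$ for all $x$.

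Write $z=-sHm/\|Hm\|+z_\perp$ with $z_\perp\perp Hm$, and condition on $z_\perp$. Then $s$ is standard normal, with density $\phi$. If success has positive conditional probability, then
$$\Gamma=g(s-s_1)(s_2-s)\qquad\text{with }g>0\text{ and }0\le s_1<s_2.$$
Put $\ell=g(s_2-s_1)$. On $[s_1,s_2]$ we have $\phi\le\phi(s_1)$ and $\Gamma\ge\frac\ell2\,\mathrm{dist}(s,\{s_1,s_2\})$. Therefore
$$\Pr[0\le\Gamma<x\mid z_\perp]\le\frac{4x\phi(s_1)}\ell,\qquad\liminf_{x\downarrow0}\frac{\Pr[0\le\Gamma<x\mid z_\perp]}x\ge\frac{\phi(s_1)}\ell.$$
Set $\phi(s_1)/\ell=0$ on the remaining lines. Fatou's lemma gives $qh\ge\mathbb E[\phi(s_1)/\ell]>0$. The first inequality then gives $q(1-S(x))\le4xqh$. Integrating the two bounds on $S$ over $x\ge0$ bounds $\mathbb E_+\Gamma$. ∎

### A.2 Proof of Lemma 2

Let $Y\sim\mathcal N(\mu,v)$, and let $\mathcal E,\mathcal E'$ be standard exponential variables, all independent. For bounded measurable $\psi$,
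$$\begin{aligned}\mathbb E[Y\psi(Y^2/2)]&=\mu\,\mathbb E\psi(Y^2/2+v\mathcal E),\\\mathbb E[Y^2\psi(Y^2/2)]&=\mu^2\,\mathbb E\psi(Y^2/2+v\mathcal E+v\mathcal E')+v\,\mathbb E\psi(Y^2/2+v\mathcal E).\end{aligned}\tag{A.1}$$
Identities of this type are classical for elliptically truncated Gaussians [18]. By uniqueness of Laplace transforms, it suffices to check them for $\psi(x)=e^{-\theta x}$. They then follow because tilting $Y$ by $e^{-\theta Y^2/2}$ gives $\mathcal N(\mu/(1+\theta v),v/(1+\theta v))$.

(i) By (A.1), $\mu_i=\mathbb ES(\lambda_i\mathcal E)$ and $\nu_i=\mathbb ES(\lambda_i(\mathcal E+\mathcal E'))$. The upper bounds follow from $S(x)\le e^{-hx}$. For the lower bounds, Lemma 1 gives, for $x,x'\ge0$,
$$S(x+x')\ge(1-8hx)_+(1-8hx')_+.$$
Also, $\mathbb E(1-\mathcal E/x)_+=1-(1-e^{-x})/x\ge x/(2+x)$ for $x>0$. Hence, for every $\lambda>0$,
$$\mathbb ES(\lambda\mathcal E)\ge(1+16h\lambda)^{-1},\qquad\mathbb ES(\lambda(\mathcal E+\mathcal E'))\ge(1+16h\lambda)^{-2}.\tag{A.2}$$

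(ii) Computing $\mathbb E_+f(X)$ from (i) yields
$$\sum_if_i(1-\nu_i)=\sigma^2\,\mathbb E_+\Gamma+\frac{\sigma^2}2\sum_i\lambda_i\mu_i.$$
Now use Lemma 1, together with $k_i\le1-\nu_i\le32k_i$ and $k_i/16\le h\lambda_i\mu_i\le k_i$.

(iii) By (ii), $\sigma^2$ lies between $1$ and $2^{10}$ times $W(h)\,h/(1+D(h))$. This expression increases with $h$. For $h\le\beta$ it is at most $W(\beta)\min\{\beta/D,h\}$. At $h=\epsilon\beta$ it is at least $\epsilon^2\beta W(\beta)/(3D)$. ∎

### A.3 Proof of Lemma 3

For $\theta\ge0$, let $\Pr_\theta$ be the law tilted by $e^{\theta\Gamma}$, and put $w=\theta W(\theta)/\sigma^2$. Under this law the $X_i$ are independent, with means $m_i/(1+\theta\lambda_i)$ and variances $\sigma^2/(1+\theta\lambda_i)$. Direct computation gives
$$\log\mathbb Ee^{\theta\Gamma}=w-\tfrac12\log\det(I+\theta H),\qquad\theta^2\,\mathrm{Var}_\theta\Gamma\le2w+D(\theta)/2.\tag{A.3}$$

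(i) By Lemma 1,
$$\mathbb E[e^{2h\Gamma};\Gamma<0]=\int_0^\infty2he^{-2hx}(Q(-x)-q)\,dx\le q\le\mathbb E[e^{2h\Gamma};\Gamma\ge0].$$
By continuity, some $\theta\in[0,2h]$ satisfies $\Pr_\theta[\Gamma\ge0]=1/2$. Since $0$ is then a median,
$$\theta\,\mathbb E_\theta[\Gamma\mid\Gamma\ge0]\le2\theta\sqrt{\mathrm{Var}_\theta\Gamma}\le w+D(\theta)/4+2.$$
Jensen's inequality and $e^{k/2}\le1+k$ for $k\in[0,1]$ give
$$q=\tfrac12\,\mathbb E[e^{\theta\Gamma}]\;\mathbb E_\theta[e^{-\theta\Gamma}\mid\Gamma\ge0]\ge\frac{e^{-D(\theta)/4}}{2e^2}\det(I+\theta H)^{-1/2}\ge\tfrac1{15}\det(I+2\theta H)^{-1/2}.$$

Now let $h\le\epsilon_0\beta$. We have
$$\det(I+4\epsilon_0\beta H)=p^{-2}\prod_i\big(1-(1-4\epsilon_0)k_i^*\big)\le p^{-2}e^{-D/2},$$
so $q\ge pe^{D/4}/15$. The same determinant is also at most $1+4\epsilon_0p^{-2}$, because $\det(I+\eta H)$ is a polynomial in $\eta$ with nonnegative coefficients. This gives $q\ge5p/4$ when $p\le1/30$.

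If $p>1/30$, then $hT\le\epsilon_0p^{-2}\le900\epsilon_0$. Symmetry and Markov's inequality give $Q(-5T)\ge\frac12\Pr[z^{\mathrm T}Hz\le10T]\ge0.45$. Hence $q\ge0.45e^{-5hT}\ge5/12\ge5p/4$.

(ii) The success set $\{z:\langle Hm,z\rangle+\sigma z^{\mathrm T}Hz/2\le0\}$ shrinks as $\sigma$ grows. For the bound, let $x=\sigma/\bar\sigma\ge1$ and $\theta=x\beta$. Then $w\le x^2\beta W(\beta)/\sigma^2=D$. The function $\log\det(I+\eta H)$ is convex in $\log\eta$, with slope $D(\eta)$. So
$$\log\det(I+\theta H)\ge2\log(1/p)+D\log x.$$
Now apply $q\le\mathbb Ee^{\theta\Gamma}$ and (A.3).

(iii) Put $R=z^{\mathrm T}Hz/2$. The vector $z$ succeeds at step size $(1+\delta)\sigma$ exactly when $\Gamma\ge\delta R$. By Lemma 2,
$$\mathbb E_+R\le\mathbb E_+[\Gamma+R]=\sum_i\lambda_iy_i(1-\mu_i)\le32W(h)/\sigma^2\le96D/h.$$
Given success, $\Gamma\ge1/(8h)$ has probability at least $1/2$ by Lemma 1. The event $\delta R>1/(8h)$ has probability at most $1/4$ by Markov's inequality. ∎

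### A.4 Proof of Lemma 4

The relative entropy of the law of $z$ given success, with respect to $\mathcal N(0,I)$, equals $\log(1/q)$. It is at least the sum of the relative entropies of the marginals. Gaussians maximize entropy for a given variance, so
$$2\log(1/q)\ge\sum_i\big[(\mathbb E_+z_i)^2+v_i-1-\log v_i\big],$$
where $v_i=y_i(\nu_i-\mu_i^2)+\mu_i$ is the conditional variance of $z_i$. Moreover, $(\mathbb E_+z_i)^2=y_i(1-\mu_i)^2\ge y_ik_i^2$.

Suppose that $u_i\ge3$. Then $v_i\le(1+y_i/4)/u_i$ and $k_i^2\ge9/16$. The $i$-th term is therefore at least $5y_i/16+(\log3-1)+\log(u_i/3)$, which suffices.

Suppose that $u_i<3$. If $y_i>1/64$, use $y_ik_i^2\ge(1+y_i)k_i^2/65$. Otherwise, $1-v_i\ge k_i(1-32y_i)\ge k_i/2$, and so $v_i-1-\log v_i\ge(1-v_i)^2/2\ge k_i^2/8$. ∎

### A.5 Proof of Lemma 5

Rescale so that $\sigma=1$. Tilt the law of $X$ by $e^{-\theta\|X_B\|^2/2}$ with $\theta\ge0$. Let $S_\theta(x)$ be the tilted probability of $\Gamma\ge x$ given $\Gamma\ge0$.

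We first show that $S_\theta(x)\ge S(x)$ for $x\ge0$, by an argument in the spirit of [7]. Tilt one coordinate at a time. Under any product Gaussian law,
$$\Pr[\Gamma\ge x\mid X_i]=P(x+\lambda_iX_i^2/2)$$
for some log-concave function $P$, by [16]. Hence $\Pr[\Gamma\ge x\mid X_i,\Gamma\ge0]$ is nonincreasing in $X_i^2$. By Chebyshev's association inequality, tilting by a decreasing function of $X_i^2$ cannot decrease its mean.

Under the tilted law, (A.1) and (A.2) now give, for $i\in B$,
$$\mathbb E_\theta[X_i^2\mid\Gamma\ge0]\ge\frac{m_i^2}{(1+\theta+w_B)^2}+\frac1{1+\theta+w_B}.$$
Summed over $B$, the left side equals $-2\frac{d}{d\theta}\log\mathbb E_+e^{-\theta\|X_B\|^2/2}$. The right side is the same expression for
$$Y\sim\mathcal N\big(m_B/(1+w_B),\ I/(1+w_B)\big).$$
Integrating from $0$ shows that $\mathbb E_+e^{-\theta\|X_B\|^2/2}\le\mathbb Ee^{-\theta\|Y\|^2/2}$. Since $\log x=\int_0^\infty(e^{-\theta/2}-e^{-\theta x/2})\,d\theta/\theta$, we obtain
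$$\mathbb E_+\log\|X_B\|^2\ge\mathbb E\log\|Y\|^2=\mathbb E\log\chi^2_{|B|}(y)-\log(1+w_B),$$
with noncentrality $y=y_B/(1+w_B)$.

The function $\log\|x\|$ is subharmonic in the plane, so $\mathbb E\log\chi_2^2(y)\ge\log y$. Next, write $\chi_4^2(y)=\chi_2^2(y)+\chi_2^2$ with independent summands. Jensen's inequality gives
$$\mathbb E\log\chi_4^2(y)-\mathbb E\log\chi_2^2(y)\ge\mathbb E\log\Big(1+\frac{\chi_2^2}{y+2}\Big)\ge\frac{2}{e(y+4)}\ge\frac1{6(1+y_B)}.$$
This proves the bound on the mean.

Given success, $X_B$ is log-concave. For any log-concave vector $Y$, with $\bar y$ the median of $\|Y\|$, we have $\Pr[\|Y\|\le x\bar y]\le Cx$ by [11] and $\Pr[\|Y\|\ge x\bar y]\le Ce^{-cx}$ by [4], with absolute constants. These two bounds give the variance bound. ∎

### A.6 Proof of Lemma 6

Given success, $f$ drops in expectation by at least $\sigma^2/(8h)$, by Lemma 1. By Lemma 2(i), the expected change of $f_i$ is at most $-f_ik_i+\sigma^2/(2h)$. Since $\bar\sigma^2=(\beta/D)\sum_if_ik_i^*$, this proves the bound on $\mathbb E_+F_0$ and the first bound on $\mathbb E_+\bar\sigma^2$.

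For the second bound, write $W(\beta)=f-\sum_i(1-k_i^*)f_i$. The value $f$ does not increase, and $f_i$ drops in expectation by at most $32h\lambda_if_i$. Since $(1-k_i^*)\lambda_i=k_i^*/\beta$, the expected increase of $W(\beta)$ is at most $32hW(\beta)/\beta$.

If $h\le\beta$, then $G\ge\sigma^2/(16\beta)$. If $h\ge\beta$, Lemma 2(ii) gives
$$W(\beta)-\sum_if_ik_i^*k_i=\sum_i\frac{f_ik_i^*}{1+u_i}\le\frac\beta hW(h)\le\frac{3D\sigma^2}h.$$
Therefore $\bar\sigma^2/\beta\le48G$. ∎

### A.7 Proof of Lemma 7

We first record two facts that are used again below. Put $c_1=\epsilon_0/2$. Lemmas 2(iii) and 3(i) give
$$\sigma<c_1\bar\sigma\ \Longrightarrow\ h<\epsilon_0\beta\ \Longrightarrow\ q\ge5p/4.\tag{A.4}$$
The probabilities $q_{(j)}$ are nondecreasing in $j$. So if $q_{(j)}\ge5p/4$, then $(J-j)_+$ is dominated by a geometric variable. For $N=b(J-j)_+$ this yields
$$\mathbb EN\le0.8a,\qquad\Pr[N\le2a]\ge0.6,\qquad\Pr[N\ge x]\le e^{-5x/(6a)}.\tag{A.5}$$

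By (1) and (2), $b\le\frac32ae^{-D/2}$. We can therefore fix $D_0\ge6$ such that $2b\le\log(1+\delta)\le a/10$ whenever $D\ge D_0$.

Let $j_1$ be the first index with $h_{(j)}\le\epsilon_0\beta$. If $bj_1\le a/10$, then $\mathbb E[bJ]\le0.9a$ by (A.5). Assume from now on that $bj_1>a/10$.

*Case $D\ge D_0$.* Let $n=\lfloor\log(1+\delta)/b\rfloor$, so that $c/(Dp)\le n\le j_1$. By Lemma 3, each of the $n$ indices preceding $j_1$ has success probability at least $pe^{D/4}/60$. Hence
$$\Pr[J<j_1]\ge1-\exp(-ce^{D/4}/D)\ge c.$$
On this event, $h_{(J)}>\epsilon_0\beta$.

*Case $D<D_0$.* By (A.4), $\sigma_{(j_1-1)}\ge c_1\bar\sigma$. By (A.5), $\sigma_{(J)}\ge c_1e^{-3a}\bar\sigma$ with probability at least $0.6$. On this event, Lemma 2(iii) gives $h_{(J)}\ge c\beta$.

In both cases, any sufficiently small $\epsilon_1$ works. ∎

### A.8 Proof of Lemma 8

Lemmas 2(i) and 6 give
$$\mathbb E_+F(X)-F(m)\le-G-\tau\sum_im_i^2k_i+\tau d\sigma^2.\tag{A.6}$$

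*Case $D<D_0$.* Here $\tau=0$ and $G\ge0$. In a productive round, Lemmas 2(iii) and 6 give
$$G_{(J)}\ge c\bar\sigma^2/\beta\ge ck_1^*f(m)/D_0\ge c\rho f(m).$$
Since $F\le2f$, the claim follows.

*Case $D\ge D_0$.* We first show that
$$\mathbb E\sigma_{(J)}^2\le C\,\mathbb E\min\{\sigma_{(J)}^2,\bar\sigma^2\}.\tag{A.7}$$
This is clear if $\sigma\le e^2\bar\sigma$. Otherwise, Lemma 3(ii) and $D\ge6$ give
$$\mathbb E\sigma_{(J)}^2\le e^4\bar\sigma^2+\sum_{j:\,\sigma_{(j)}>e^2\bar\sigma}q_{(j)}\sigma_{(j)}^2\le e^4\bar\sigma^2\Big(1+\frac p{1-e^{-b}}\Big)\le C\bar\sigma^2.$$
By (A.4) and (A.5), $\sigma_{(J)}\ge c_1e^{-3a}\bar\sigma$ with probability at least $0.6$. This proves (A.7).

Since $\tau d\le c_2/\beta$, Lemma 6 and (A.7) allow us to choose $c_2$ such that $\tau d\,\mathbb E\sigma_{(J)}^2\le\mathbb EG_{(J)}/2$. By (A.6), the expected decrease of $F$ over a round is then at least the mean of the nonnegative quantity $G/2+\tau\sum_im_i^2k_i$, evaluated at index $J$.

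In a productive round, $k_i\ge\epsilon_1k_i^*$, so this quantity is at least
$$\epsilon_1\sum_if_i\Big[\frac{(k_i^*)^2}{16D}+2c_2\rho(1-k_i^*)\Big]\ge c\rho f(m).$$
Here we used $1/D\ge\rho$ and $k^2+1-k\ge3/4$. ∎

### A.9 Proof of Lemma 9

Let $\Lambda=\log\frac{1+Z_{(J)}}{1+Z}$, and let $j_2$ be the first index with $\sigma_{(j)}<c_1\bar\sigma$. Then
$$0\le\Lambda\le2bJ,\qquad\Lambda\le C+2b(J-j_2)_+,$$
where $C$ depends also on $K$. By (A.4) and (A.5), $\Lambda$ has a uniformly bounded exponential moment. This is the first claim.

Condition on $J$. If the round is not productive, then $Z_{(J)}\ge2^{-10}K$ by Lemma 2(iii), and $\mathbb E_+Z'\le e^{-1.95a}Z_{(J)}$ by Lemma 6. Choose $K$ so large that these bounds imply
$$1+\mathbb E_+Z'\le e^{-1.9a}(1+Z_{(J)}).$$
If the round is productive, Lemma 6 gives $\mathbb E_+Z'\le Z_{(J)}+K/(2\epsilon_1)$.

Put $Y=\Lambda-1.9a+C\,\mathbb I\{\text{productive}\}$. By concavity of $x\mapsto x^v$, for small $v$,
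$$\mathbb E\Big(\frac{1+Z'}{1+Z}\Big)^v\le\mathbb Ee^{vY}\le1+v\,\mathbb EY+Cv^2.$$
In the first alternative of Lemma 7, $\mathbb E\Lambda\le1.8a$. In the second, $\mathbb E\Lambda\le C\le C\pi/\epsilon_1$. In both, $\mathbb EY\le-a/10+C\pi$. ∎

### A.10 Proof of Lemma 11

Put $s=h/\beta$. Let $s_0\ge e^8$ be a threshold, to be chosen according to $\epsilon$. We first record that, for $s\ge1$,
$$\log^+(u_i/3)\ge\log(1+\beta\lambda_i)-4k_i^*+k_i^*\log s\cdot\mathbb I\{u_i>20\}.\tag{A.8}$$
To check this, let $x=\beta\lambda_i$.

- If $x\ge1$, use $x/3\ge(1+x)/6$ and $4k_i^*\ge\log6$.
- If $x<1$, use $\log(1+x)\le2k_i^*$. When $u_i>20$, use also $k_i^*\log s\le\frac12\log u_i+1/e\le\log(u_i/3)$.

*Case 1: $s>s_0$ and $\sum_{i:u_i\le20}k_i^*\ge D/2$.* The indices in this sum lie in $M$ and satisfy $k_i\ge sk_i^*/21$. Hence $\sum_Mk_i\ge sD/42$.

Let $k_B=\min_{i\in B}k_i$. Comparing each block with the indices just below it gives $4\sum_Bk_B\ge\sum_Mk_i-4$. With $\gamma=c_0/(6\cdot130^2)$, the inequality of arithmetic and geometric means gives
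$$c_0(1+y_B)k_B^2+\frac\gamma{6(1+y_B)}\ge260\gamma k_B.$$
We also have
$$\log(1+16u_i)\le32k_i+\log^+(u_i/3).\tag{A.9}$$
Combining these facts with Lemma 4,
$$2\log(1/q)+\gamma\Delta\ge\gamma\sum_Mk_i-1+\sum_{i\notin M}\log^+(u_i/3).$$
The last sum is at least $2\log(1/p)-4D$. This follows from (A.8) for $i\notin M$ and from $\log(1+\beta\lambda_i)\le2k_i^*$ for $i\in M$.

Multiply by $q/D$ and use $q\log(p/q)\le p$. We obtain $qs\le C(p+q)+42q\Delta/D$ with an absolute constant $C$. Multiplying by $L\beta$ gives the claim.

In the remaining cases we use $\Delta\ge-32\sum_Mu_i\ge-64sD$. After rescaling $\epsilon$, it therefore suffices to prove
$$Lqh\le C_\epsilon\lambda_2\beta(p+q)+\epsilon pr.\tag{A.10}$$

*Case 2: $s\le s_0$.* Then $Lqh\le s_0L\beta q$, which gives (A.10).

*Case 3: $s>s_0$ and $\sum_{i:u_i>20}k_i^*>D/2$.* Lemma 4 and (A.8) give $q\le p(e^8/s)^{D/4}$. By Lemma 2(ii), $k_1f(m)\le W(h)\le3D\sigma^2/\beta$, and hence $k_1\le3Dr$.

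If $u_1\le20$, then $Lh\le21k_1$, so
$$Lqh\le63D(e^8/s_0)^{D/4}\,pr.$$

If $u_1>20$, then $1\le6Dr$. In Lemma 4, bound each of the first two terms below by $\log(u_1/3)$, and the other terms by (A.8). With $D'=\sum_{i\ge3}k_i^*$, this yields
$$Lqh\le3p(1+\beta\lambda_2)(e^4/s)^{D'/2}.$$
For $d=2$ we have $\beta\lambda_2\ge2$, so the right side is at most $5p\beta\lambda_2$. For $d\ge3$ we have $D'\ge D/3$, so it is at most $3p\beta\lambda_2+18D(e^4/s_0)^{D/6}pr$.

The coefficients of $pr$ tend to zero as $s_0\to\infty$, uniformly in $D\ge8/9$. This proves (A.10). ∎

### A.11 Proof of Lemma 12

Let $\hat F=F_0+\epsilon_2\sigma^2/\beta$ with $\epsilon_2\in(0,1)$. By Lemma 6 and (1), its expected change in one iteration is at most
$$-qG+\frac{\epsilon_2\sigma^2}\beta\big[q(e^{2a}-1)-2c_4p\big],$$
where $c_4>0$ depends only on $\alpha_\uparrow$.

If $q(e^{2a}-1)\le c_4p$, the bracket is at most $-c_4p$. Otherwise, Lemma 3(ii) and (2) give $\sigma\le C\bar\sigma$, so $G\ge c\sigma^2/\beta$. For small $\epsilon_2$, the term $-qG$ then absorbs the positive part of the bracket. In both cases, the expected change is at most $-cp\sigma^2/\beta\le-cpr\hat F$.

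Thus $\hat F_t\exp(cp\sum_{j<t}r_j)$ is a nonnegative supermartingale, and it is bounded almost surely. This proves the bound on $\sum_jr_j$, and it shows that $\sup_t\sigma_t<\infty$.

We now use the fact that a sum of $t$ martingale differences with uniformly bounded conditional variances is $o(t)$ almost surely [5]. Let $I_j$ be the indicator of success at iteration $j$. Since
$$\log(\sigma_t/\sigma_0)=(a+b)\Big(\sum_{j<t}I_j-pt\Big)$$
is bounded above, we get $\sum_{j<t}q_j\le pt+o(t)$.

The first success occurs in finite time, and afterwards all coordinates are nonzero almost surely. We may therefore assume that they are nonzero from the start. Let $B$ be a block or the set $\{1,2\}$. By Lemma 5, the increment of $\log\|m_{j,B}\|^2$ is at least
$$q_j\Delta_{B,j}+(I_j-q_j)\Delta_{B,j}+\xi_j,$$
where $\xi_j$ is a martingale difference with bounded conditional variance.

By (A.9) and Lemma 4, $|\Delta_B|\le65+4\log(1/q)$. So $q\Delta_B^2$ is bounded, and the middle term also has bounded conditional variance. Hence
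$$\sum_{j<t}q_j\Delta_{B,j}\le\log\|m_{t,B}\|^2+o(t)\le\log f(m_t)+o(t).$$
Summing over the blocks and using $f(m_t)\le f(m_0)$ gives $\sum_{j<t}q_j\Delta_j\le o(t)$. For $B=\{1,2\}$ we have $\Delta_B\ge-32\lambda_2h$, which gives the last inequality. ∎
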